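# Minimal Fan-in and a Grid Transition for Neural Image Response Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural estimators for image response regression fit each coefficient image by a network of the voxel coordinates. For $D$-dimensional images that are $P$-smooth on $Q$-sided polytopes, Zhang, Li, Sripada and Kang (2020) obtain squared approximation error $M^{-2P/D}$ from a two-hidden-layer logistic module with $M$ nodes of fan-in $4D+Q$. We determine how far this fan-in can be reduced. Our results hold up to logarithmic factors, on a regular grid of $V$ voxels, for one module with polynomially bounded weights and polylogarithmically bounded output. With fan-in $r<D$, the worst-case squared error is at most $M^{-\min\{2P/D,\,D/(D-r)\}}$, and this is sharp on sufficiently fine grids. Hence the smallest fan-in that retains the original bound at all sizes is $\max\{1,\lceil D-D^2/(2P)\rceil\}$. The grid also produces an abrupt transition: $V^{(D-r)/(2D)}$ nodes reproduce any polytope with a bounded number of sides to any fixed polynomial accuracy. In the plane we prove that this size, $V^{1/4}$, is necessary. Consequently, for planar images and at least $V$ subjects, least squares with one hidden layer of the best fixed size estimates the individual deviations at the worst-case rate $V^{-\min\{P/(P+1),\,3/4\}}$.

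## 1 Introduction

Many imaging studies ask how a scan varies with the characteristics of a subject. The coefficient images that describe this variation are often smooth within regions and jump at their boundaries. Zhang et al. (2020) estimate them by logistic networks whose input is the voxel location. Their basic module has $M$ nodes in its second hidden layer, each fed by its own group of first-layer units. We call the size of this group the *fan-in*. For general $P$-smooth functions of $D$ variables on $Q$-sided polytopes, they use fan-in $4D+Q$, and their error bounds contain the approximation term $M^{-2P/D}$.

Deciding how much of this architecture is needed raises two difficulties. First, a node of fan-in $r<D$ is constant in $D-r$ directions, so a corner can be formed only through cancellation among many nodes. Second, the loss is measured at the voxels. A network may use the gaps between voxels, so a lower bound for the integrated error need not survive discretization.

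One line of earlier work gives constructions. A single logistic hidden layer approximates globally smooth functions with squared error $M^{-2P/D}$ (Mhaskar, 1996), and ridgelets retain this rate across one hyperplane jump (Candès, 2001). Deep ReLU networks handle more general boundaries (Petersen and Voigtlaender, 2018; Imaizumi and Fukumizu, 2019). The module studied here originates with Bauer and Kohler (2019).

A second line gives obstructions. Maiorov (1999) and Geuchen et al. (2024) determine how well sums of functions of one or several linear forms approximate Sobolev balls. Eldan and Shamir (2016) use the concentration of the spectrum of a shallow network near a union of lines. Safran et al. (2023) apply that idea to the maximum function. A recent preprint (arXiv:2612.12557, Lemma 7.5) shows that an orthant indicator is not exactly a sum of functions of fewer than $D$ linear forms. These results concern the continuum. They give neither matching rates for polytopes at each fan-in nor the effect of a voxel grid.

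In this article we answer the fan-in question in every dimension, and the grid question in the plane. We work on a regular grid, with bounds on the weights and output of the kind imposed by Zhang et al., and we ignore logarithmic factors. There are three contributions.

First, corners contribute squared error $M^{-D/(D-r)}$ on sufficiently fine grids. This identifies the minimal fan-in, which does not depend on $Q$. For three-dimensional images, one hidden layer retains the rate $M^{-2P/D}$ at all sizes exactly when $P\le 9/4$.

Second, the error for a polytope indicator disappears, to any polynomial accuracy, once $M$ exceeds $V^{(D-r)/(2D)}$. For $D=2$ we prove a matching lower bound. Thus a square in an $m\times m$ image can be reproduced with about $\sqrt m$ logistic units, and no fewer.

Third, these bounds give the exact worst-case rate of planar least squares with one hidden layer when subjects are plentiful. This rate stops improving with smoothness at $P=3$.

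Section 2 describes the model and estimators, Section 3 states the results, and Section 4 discusses their limits. Complete proofs follow in the Supplementary Materials.

## 2 Model and Estimation

We first recall the regression model, then specify the networks and how they are fitted.

### 2.1 Spatially varying coefficients

Let $\mathcal S=[0,1]^D$ with $D\ge2$. For subject $i$ we observe covariates $x_i\in\mathbb R^J$ and the image
$$
y_i(s_v)=x_i^\top\beta(s_v)+\alpha_i(s_v)+\epsilon_i(s_v),\qquad i\le N,\quad v\le V .
$$
The main effect $\beta$ and the individual deviations $\alpha_i$ are deterministic. Write $\langle f,g\rangle_V=V^{-1}\sum_v f(s_v)^\top g(s_v)$, with norm $\|\cdot\|_V$.

### 2.2 Approximation via networks of limited fan-in

Let $\phi(t)=1/(1+e^{-t})$. A network with $M$ nodes and fan-in $r$ is a function
$$
F(s)=\xi_0+\sum_{k=1}^M\xi_k\,\phi\Big(\xi_{k0}+\sum_{l=1}^r\xi_{kl}\,\phi(w_{kl}^\top s+u_{kl})\Big).\tag{1}
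$$
The case $r=4D+Q$ is Definition 4(a) of Zhang et al. with order $D'=D$.

Every result below for $r=1$ also holds for the ordinary one-hidden-layer network $\xi_0+\sum_k\xi_k\phi(w_k^\top s+u_k)$. Our constructions produce such networks as an intermediate step, and the other proofs apply unchanged.

### 2.3 Estimation

Given a network class $\mathcal G$, let
$$
\tilde\beta\in\arg\min_{b\in\mathcal G^J}\sum_i\|y_i-x_i^\top b\|_V^2,\qquad
\hat\alpha_i\in\arg\min_{F\in\mathcal G}\|y_i-x_i^\top\tilde\beta-F\|_V^2 .\tag{2}
$$
These are the first two steps of Zhang et al., without variance weights, penalty or thresholding.

## 3 Theory

We define the classes, list the conditions, and then state the approximation bounds and their statistical consequences.

### 3.1 Function class

**Definition 1 (Piecewise smooth images).** Fix $P>0$, $K\ge1$, $Q\ge2D$ and $C_0\ge1$. The class $\mathcal F$ consists of the sums $\sum_{k\le K}g_k\mathbb I_{\Omega_k}$. Each $\Omega_k$ is an intersection of at most $Q$ half-spaces. Each $g_k:\mathbb R^D\to\mathbb R$ has derivatives of orders $0,\dots,P'=\lceil P\rceil-1$ bounded by $C_0$, and those of order $P'$ are $(P-P')$-Hölder with constant $C_0$.

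For $P\ge1$, composition preserves $P$-smoothness. So, for suitable $C_0$, this class contains the piecewise hierarchical models of Zhang et al. whose components have bounded Hölder norms and bounded projection vectors. A particular member is the cube $f_\square=\mathbb I_{[1/3,2/3]^D}$.

**Definition 2 (Candidate networks).** The class $\mathcal G_r^M$ consists of the functions (1) with all parameters in $[-\gamma,\gamma]$ and $\sup_{\mathcal S}|F|\le B$. Put
$$
\mathcal E_r(M;f)=\inf_{F\in\mathcal G_r^M}\|F-f\|_V^2,\qquad
\mathcal E_r(M)=\sup_{f\in\mathcal F}\mathcal E_r(M;f).
$$

### 3.2 Regularity conditions

**Assumption 1.** The voxels are $\{1/m,\dots,1\}^D$. Their number $V=m^D$ is sufficiently large, and $1\le M\le V$.

**Assumption 2.** With $L=\log V$, we have $\gamma=V^a$ and $B=L^b$ for sufficiently large fixed $a$ and $b$.

**Assumption 3.** The dimension $J$ is fixed. The covariates are i.i.d. from a fixed bounded law with mean zero and nonsingular covariance. The errors are independent of each other and of the covariates, have mean zero, and satisfy $\mathrm E\exp(\epsilon_i(s_v)^2/C_1)\le2$ for a fixed $C_1\ge2$.

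Assumption 2 corresponds to Assumption 3 of Zhang et al., except that we allow a higher power of the logarithm in the output bound. The lower bounds in Theorems 1 and 3 hold for all fixed $a,b>0$.

We write $X\lesssim Y$ for $X\le CL^CY$, and $X\approx Y$ when both directions hold. Constants never depend on $M$, $N$, $V$ or the shapes of the polytopes.

### 3.3 Error bounds

Let $\theta_r=\min\{2P/D,\ D/(D-r)\}$ for $r<D$, and $\theta_r=2P/D$ for $r\ge D$.

**Theorem 1.** *Under Assumptions 1 and 2, for each fixed $r\ge1$ there is a constant $c_1$ such that:*

*(a) $\mathcal E_r(M)\lesssim M^{-\theta_r}$;*

*(b) if $M\le V/L^{c_1}$, then $\mathcal E_r(M)\gtrsim M^{-2P/D}$;*

*(c) if $r<D$ and $M^{1+D/(D-r)}\le m/L^{c_1}$, then $\mathcal E_r(M;f_\square)\gtrsim M^{-D/(D-r)}$.*

The second exponent has a simple source. Resolving a corner to width $h$ takes about $h^{-(D-r)}$ nodes and leaves an unresolved volume $h^D$. The next theorem shows that (c) cannot extend to all sizes, because the grid offers a cheaper way to fill in small regions.

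**Theorem 2.** *Fix $A>0$ and $r<D$. Suppose Assumptions 1 and 2 hold, with $a$ allowed to depend on $A$. There is a constant $c_2$ such that, whenever $M\ge L^{c_2}V^{(D-r)/(2D)}$:*

*(a) for every intersection $\Omega$ of at most $Q$ half-spaces, some $F\in\mathcal G_r^M$ satisfies $\max_v|F(s_v)-\mathbb I_\Omega(s_v)|\le V^{-A}$;*

*(b) if $r=D-1$, then $\mathcal E_r(M)\lesssim M^{-2P/D}$.*

In the plane, a thin and slightly tilted strip selects a segment of a single pixel row. A corner of width $h$ can therefore be filled with about $hm$ nodes. The two costs $1/h$ and $hm$ balance at $\sqrt m=V^{1/4}$. No other use of the grid does better.

**Theorem 3.** *Let $D=2$. Under Assumptions 1 and 2 there is a constant $c_3$ such that $\mathcal E_1(M;f_\square)\gtrsim M^{-2}$ for all $M\le V^{1/4}/L^{c_3}$. Consequently,*
$$
\mathcal E_1(M)\approx
\begin{cases}
M^{-\min\{P,2\}},& M\le V^{1/4}/L^{c_3},\\
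M^{-P},& V^{1/4}L^{c_3}\le M\le V/L^{c_3}.
\end{cases}
$$

Thus the squared error for a square decreases as $M^{-2}$ until it reaches about $V^{-1/2}$. A further polylogarithmic factor in $M$ then takes it below any prescribed power of $V$.

We turn to estimation. Let $R_\beta$ and $R_\alpha$ be the suprema of $\mathrm E\|\tilde\beta-\beta\|_V^2$ and $N^{-1}\sum_i\mathrm E\|\hat\alpha_i-\alpha_i\|_V^2$ for (2) with $\mathcal G=\mathcal G_r^M$. The suprema run over $\beta_j,\alpha_i\in\mathcal F$ and the error laws of Assumption 3. Up to logarithms, Theorem 1 and Corollary 3(a) of Zhang et al. give bounds of the form
$$
R_\beta\lesssim\frac M{NV}+M^{-2P/D}+\frac1N,\qquad
R_\alpha\lesssim\frac MV+M^{-2P/D}+\frac1N.\tag{3}
$$

**Corollary 4.** *Under Assumptions 1–3, the bounds (3) hold for all $N$ and all $M\le V$ if and only if*
$$
r\ge r^*=\max\Big\{1,\Big\lceil D-\frac{D^2}{2P}\Big\rceil\Big\}.
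$$
*If $r<r^*$, then along a suitable sequence $(M,N,V)$ both bounds fail by a power of $V$, for every estimator with components in $\mathcal G_r^M$.*

For $D=3$, the minimal fan-in is 1 when $P\le9/4$, is 2 when $9/4<P\le9/2$, and is 3 otherwise. For six-sided regions, $4D+Q=18$.

**Corollary 5.** *Suppose Assumptions 1–3 hold, $D=2$ and $N\ge V$. For $r=1$,*
$$
\min_{M\le V}R_\alpha\approx V^{-\min\{P/(P+1),\,3/4\}},
$$
*whereas for $r=2$ we have $\min_{M\le V}R_\alpha\lesssim V^{-P/(P+1)}$ for every $P$.*

So, when each architecture is given its best fixed size, fan-in two beats one hidden layer by a power of $V$ once $P>3$.

## 4 Discussion

We have found the smallest fan-in at which a single logistic module retains the bounds (3) on a regular grid. For planar images we have also located the size at which the grid removes the cost of corners.

For $D\ge3$ we do not locate this transition exactly. Up to logarithms, the number of nodes needed to reproduce the cube to high polynomial accuracy lies between $m^{(D-r)/(2D-r)}$ and $m^{(D-r)/2}$.

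Our lower bounds use the output bound on all of $\mathcal S$. They do not cover stacked modules or a hard-thresholded output, since each adds a nonlinear layer. The statistical upper bounds concern global minimizers, and we have not optimized the logarithmic factors.

## Supplementary Materials

### S1 Conventions

A quantity is *polynomial* if it is at most $V^C$ in absolute value. An error is *negligible* if it can be made smaller than any prescribed power of $1/V$ by enlarging constants. Sums of polynomially many negligible errors with polynomial coefficients are negligible. We write $\hat h(\xi)=\int h(z)e^{-i\xi^\top z}dz$.

Say that $h$ has *order* $n\ge1$ if $|\partial_e^kh|\le C(Cn)^k(k!)^2$ for all $k\ge0$ and all unit vectors $e$. By Leibniz's rule, multiplication by a function of order 1 preserves the order.

Suppose $h$ also has support of bounded volume. Integrating by parts $k$ times, with $k$ a small multiple of $(|e^\top\xi|/n)^{1/2}$, gives
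$$
|\hat h(\xi)|\le C\exp\{-c(|e^\top\xi|/n)^{1/2}\}.\tag{4}
$$
Only derivatives in the direction $e$ are used in (4).

Cutoff functions of order 1 exist (Hörmander, 1990, Theorem 1.3.5). Fix such a function $\rho\ge0$, supported in $[1/2,2]$, with $\sum_{k\in\mathbb Z}\rho(2^kt)=1$ for $t>0$.

A *flat* is an affine subspace. Let $E$ be an ellipsoid in a $d$-dimensional flat $H$, with bounded center and semi-axes $\ell_1\le\dots\le\ell_d\le C$. An *$n$-bump on $E$* is a function on $H$, supported in $E$, that has order $n$ in coordinates making $E$ the unit ball. For $d=0$ it is a bounded number.

### S2 Networks for bumps

The first lemma is a discrete ridge expansion in the spirit of ridgelet frames (Candès, 2001). Its point is that the $r$ shortest axes do not enter the cost.

**Lemma 1.** *Let $d\ge1$, $p=\min(r,d)$, $n\le V$ and $c/V\le\ell_1\le\dots\le\ell_d\le1$. Let $f$ be an $n$-bump on $\{z\in\mathbb R^d:\sum z_j^2/\ell_j^2\le1\}$. Then $f$ is approximated with negligible uniform error on $\mathbb R^p\times[-1,1]^{d-p}$ by a linear combination of*
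$$
\lesssim n^d\prod_{j>r}\ell_j^{-1}
$$
*products $\prod_{l\le p}\phi(w_l^\top z+u_l)$, all with polynomial parameters.*

*Proof. Step 1: an exact expansion.* Put $q=d-p$ and $y=(z_{p+1},\dots,z_d)$. For $\lambda\in(2^{\mathbb Z})^p$ and $k\in\mathbb Z^q$, define
$$
Wz=(\lambda_1z_1,\dots,\lambda_{p-1}z_{p-1},\ \lambda_pz_p+k^\top y).
$$
Apply Fourier inversion in the first $p$ variables, insert $\sum_\lambda\prod_l\rho(|\xi_l|/\lambda_l)=1$, and substitute $\xi_l=\lambda_l\tau_l$. The partial Fourier transform of $f$ is supported in $y\in[-1,1]^q$. On that cube it equals its Fourier series of period $2\pi/|\tau_p|\ge\pi$. Hence $f=\sum_{\lambda,k}f_{\lambda,k}$ on the stated domain, where
$$
f_{\lambda,k}(z)=\frac{\lambda_1\cdots\lambda_p}{(2\pi)^d}\int|\tau_p|^q\prod_{l\le p}\rho(|\tau_l|)\,\hat f(W^\top\tau)\,e^{i\tau^\top Wz}\,d\tau.\tag{5}
$$

*Step 2: truncation.* Let $\zeta=(\ell_1\lambda_1,\dots,\ell_p\lambda_p,\ell_{p+1}k_1,\dots,\ell_dk_q)$. By (4),
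$$
\|f_{\lambda,k}\|_\infty\le C\prod_{l\le p}\zeta_l\prod_{j>p}\ell_j\cdot\exp\{-c(|\zeta|/n)^{1/2}\}.
$$
Put $T=nL^3$. Keep the terms with $|\zeta|\le T$ and $\min_{l\le p}\zeta_l\ge V^{-A'}$, for a large constant $A'$.

After decreasing $c$, the displayed bound factors over coordinates, and each one-dimensional sum is $O(n)$. The discarded terms therefore total at most $Cn^d(e^{-cL^{3/2}}+V^{-A'})$, which is negligible. At most $CL^p\prod_{j>p}(T/\ell_j)$ terms remain.

*Step 3: logistic units.* Inserting the definition of $\hat f$ into (5) gives
$$
f_{\lambda,k}(z)=\lambda_1\cdots\lambda_p\int f(z')\prod_{l\le p}\Psi_l\big((Wz)_l-(Wz')_l\big)\,dz'.\tag{6}
$$
Here each $\Psi_l$ is a fixed real even function whose Fourier transform has order 1 and support in $[-2,2]$. For a retained term, $|(Wz')_l|\le T$ on the support of $f$.

Let $\omega(t)=\phi(t+\frac12)-\phi(t-\frac12)$. Its transform $2\pi\sin(\xi/2)/\sinh(\pi\xi)$ is analytic and nonzero on $[-2,2]$. So $\Psi_l=\eta_l*\omega$, where $\hat\eta_l$ has order 1 and support in $[-2,2]$. By (4), $|\eta_l(t)|\le Ce^{-c\sqrt{|t|}}$.

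The transform of $u\mapsto\eta_l(u-t')\omega(t-u)$ is at most $Ce^{-|\xi|}$, uniformly in $t$ and $t'$. Poisson summation with step $L^{-2}$, followed by truncation, gives
$$
\Psi_l(t-t')=L^{-2}\sum_{u\in L^{-2}\mathbb Z,\ |u|\le2T}\eta_l(u-t')\,\omega(t-u)+O(e^{-cL^{3/2}})
$$
for all real $t$ and all $|t'|\le T$.

The functions $\omega(t-u)$ do not depend on $t'$. Substitution in (6) therefore uses $O((TL^2)^p)$ products for each retained term. Multiplying the two counts proves the bound, and all parameters are polynomial. ∎

Products are converted into nodes by the usual finite-difference device (see Bauer and Kohler, 2019). Choose $t_0$ with $\phi^{(p)}(t_0)\ne0$. For $u_l\in[0,1]$,
$$
\sum_{S\subset\{1,\dots,p\}}(-1)^{p-|S|}\phi\Big(t_0+\delta\sum_{l\in S}u_l\Big)=\delta^p\phi^{(p)}(t_0)\prod_lu_l+O(\delta^{p+1}).
$$
With $\delta=V^{-C}$, each product costs $2^p$ nodes of (1), up to negligible error. For ordinary one-hidden-layer networks this step is omitted.

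The next lemma uses the grid. It merges several integer equations into one, as is done for exact threshold gates (Hansen and Podolskii, 2010).

**Lemma 2.** *Let $U$ be a $d$-dimensional subspace spanned by integer vectors of polynomial length. Let $H_1,\dots,H_I$ be distinct translates of $U$, each containing a voxel. Let $f_i$ be an $n$-bump in $H_i$ with semi-axes $c/V\le\ell_1\le\dots\le\ell_d$, where $n\le V$. There is a network of fan-in $r$ with polynomial weights and*
$$
\lesssim I\,n^d\prod_{j>r}\ell_j^{-1}
$$
*nodes that is bounded by $C$ on $\mathcal S$. Up to negligible error, it equals $f_i$ at the voxels of $H_i$ and zero at all other voxels.*

*Proof.* By Cramer's rule, $U$ is the common kernel of integer linear forms $\Lambda_1,\dots,\Lambda_{D-d}$ with polynomial coefficients. Put $\Lambda(s)=\sum_j\Gamma^j\Lambda_j(ms)$ for a sufficiently large polynomial integer $\Gamma$. Then $\Lambda$ is integer-valued on voxels, and two voxels have the same value exactly when their difference lies in $U$. Let $h_i$ be its value on $H_i$.

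Let $z_i(s)$ be the orthogonal projection of $s$ onto $H_i$, in the principal coordinates of the $i$th ellipsoid. After a constant change of scale, $|z_i(s)|\le1$ on $\mathcal S$ and $\ell_d\le1$. Consider
$$
\sum_{i\le I}f_i\big(z_i(s)+5\{\Lambda(s)-h_i\}e_1\big).
$$
The $i$th term vanishes unless $|\Lambda(s)-h_i|<1/2$. So at most one term is nonzero at each $s\in\mathcal S$, and the sum has the required values at voxels.

Lemma 1 applies to each term, because its approximation is uniform in the first coordinate over all of $\mathbb R$. For $d=0$, use $z_i=0$ and a multiple of a fixed univariate bump. ∎

### S3 Upper bounds

We split a polytope by geometric refinement toward its faces, as in $hp$ finite elements (Guo and Babuška, 1986).

**Lemma 3.** *Let $\Omega$ be an intersection of at most $Q$ half-spaces. On the voxels, $\mathbb I_\Omega$ is a sum of $O(L^{D+1})$ functions $\chi$, called cells. Each is a 1-bump on an ellipsoid $E$ in a flat $H$, extended by zero. The voxels in $E$ affinely span $H$. If $d=\dim H\ge1$ and $\mu=\prod_j\ell_j$, then $E$ contains at most $C\mu m^d$ voxels and $\ell_1\ge c/V$.*

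*Proof.* Each half-space separates the integer points $z=ms_v$ through a feasible system $\pm(w^\top z-u)\ge1$. A vertex of this system has polynomial coordinates, by Cramer's rule. We may thus keep the same voxels in $\Omega$ while placing every bounding hyperplane at distance at least $V^{-C}$ from all voxels.

Intersect $\Omega$ with $[-1,2]^D$ and triangulate it into $O(1)$ simplices. Translate the triangulation by a uniform random vector in a ball of radius $V^{-C}/2$. This changes no voxel's membership in $\Omega$. By a union bound, some translation puts every voxel at distance at least $V^{-C'}$ from every facet hyperplane of every simplex.

For a simplex with barycentric coordinates $t_0,\dots,t_D$, consider
$$
\chi_\nu=\prod_{j=0}^D\rho(2^{\nu_j}t_j),\qquad 0\le\nu_j\le CL .
$$
These functions sum to the indicator of the simplex at every voxel. If $\chi_\nu\not\equiv0$, then some $2^{\nu_j}$ is at most $2(D+1)$, say for $j=0$. In the coordinates $2^{\nu_j}t_j$, $j\ge1$, the function $\chi_\nu$ has order 1 and bounded support. It is therefore a 1-bump on an ellipsoid $E_0$.

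Discard it if $E_0$ contains no voxel. Otherwise let $H$ be the affine hull of the voxels in $E_0$. The restriction of $\chi_\nu$ to $H$ is a 1-bump on $E=E_0\cap H$.

The count is Blichfeldt's argument. If $E$ contains $k\ge d+1$ voxels, inserting them one at a time triangulates their convex hull into at least $k-d$ simplices. Each has volume at least $m^{-d}/d!$. Hence $k\le C\mu m^d$. In particular $\mu\ge cm^{-d}$, and so $\ell_1\ge c/V$. ∎

It suffices to treat each cell separately. Summing over cells and pieces multiplies the size, the error and the output bound by powers of $L$. A cell with $d=0$ is reproduced by Lemma 2 with $\lesssim1$ nodes, so assume $d\ge1$.

Let $g$ be a smooth piece. In the coordinates making $E$ the unit ball, convolve $g|_H$ at scale $1/n$ with a real Schwartz kernel whose transform is compactly supported and equals 1 near zero. Call the result $g_n$. Taylor's theorem and Bernstein's inequality for band-limited functions give
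$$
|g-g_n|\le C(\ell_d/n)^P\ \text{ on }H,\qquad \chi g_n\text{ is an $n$-bump on }E.\tag{7}
$$

**Proof of Theorem 1(a).** We may assume $r\le D$. Since the axes are ordered and bounded,
$$
\prod_{j>r}\ell_j\ge\mu^{(d-r)_+/d}\ge c\mu^{1-r/D}.\tag{8}
$$
The cell contains a fraction at most $C\mu$ of the voxels. Put $t=M\mu^{1-r/D}$.

If $t<1$, then $r<D$ and we omit the cell. The squared error is at most $C\mu\le CM^{-D/(D-r)}$.

If $t\ge1$, take $n=t^{1/D}$. By Lemma 2 and (8), $\chi g_n$ costs $\lesssim M$ nodes. By (7), the squared error is at most
$$
C\mu t^{-2P/D}\le C\mu t^{-\theta_r}=CM^{-\theta_r}\mu^{1-\theta_r(1-r/D)}\le CM^{-\theta_r}.
$$

Finally, run the construction with $M/L^C$ in place of $M$. If this is less than 1, the zero network suffices. ∎

**Proof of Theorem 2.** We claim that any 1-bump on the ellipsoid $E$ of a cell can be reproduced at the voxels with
$$
\lesssim m^{(D-r)/2}\tag{9}
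$$
nodes, with negligible error and bounded output. For $d\le r$ this is immediate from Lemma 2.

Let $d>r$. Lemma 2 and (8) give a first construction, of size $\lesssim\mu^{-(d-r)/d}$.

For a second construction, use the Euclidean norm in which $E$ is a unit ball. In this norm the lattice $m^{-1}\mathbb Z^D\cap(H-H)$ has covolume $\Delta\ge(\mu m^d)^{-1}$. It has a basis $b_1,\dots,b_d$, ordered by increasing length, with $\Delta\le\prod_j|b_j|\le C\Delta$ (Lenstra et al., 1982, Proposition 1.6).

By Cramer's rule and Hadamard's inequality, the $j$th coordinate of a vector of length at most 2 is at most $C/|b_j|$ in absolute value. Each coordinate takes at least two values on the voxels of $E$, because they span $H$. Hence $|b_j|\le C$, and the $j$th coordinate takes at most $C/|b_j|$ values.

The voxels of $E$ therefore lie on at most
$$
C\prod_{j>r}|b_j|^{-1}\le C(\mu m^d)^{(d-r)/d}
$$
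translates of $\mathrm{span}(b_1,\dots,b_r)$. The integer vectors $mb_j$ have ordinary length $O(m)$. On each translate, the function is a 1-bump on the unit ball concentric with the section of $E$. The ordinary semi-axes of this ball lie in $[\ell_1,\ell_d]$.

Lemma 2 now gives a construction of size $\lesssim(\mu m^d)^{(d-r)/d}$. The smaller of the two sizes is at most their geometric mean, which is $\lesssim m^{(d-r)/2}$. This proves (9), and part (a) follows.

For (b), let $r=D-1$ and $M\ge\sqrt m$. We approximate $\chi g$ by $\chi g_n$ in three cases.

- If $d\le r$, take $n=M^{1/D}$ and use Lemma 2.
- If $d=D$ and $\ell_D\ge1/M$, take $n=(M\ell_D)^{1/D}$ and use Lemma 2.
- If $d=D$ and $\ell_D<1/M$, take $n=1$ and use (9).

In each case the size is $\lesssim M$, and (7) bounds the error at each voxel by $CM^{-P/D}$. Replacing $M$ by $M/L^C$ completes the proof. ∎

### S4 Lower bounds

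Part (b) of the next lemma is the spectral observation of Eldan and Shamir (2016), with subspaces in place of lines.

**Lemma 4.** *Let $A'$ be fixed.*

*(a) The class $\mathcal G_r^M$ has a uniform $V^{-A'}$-net on $\mathcal S$ of log-cardinality at most $CML$.*

*(b) For each $F\in\mathcal G_r^M$ there are $M$ subspaces of dimension at most $r$ with the following property. For any fixed compactly supported $\chi$ of order 1, $\widehat{\chi F}(\xi)$ is negligible when $\xi$ is at distance at least $L^3$ from all of them.*

*(c) Each $F\in\mathcal G_r^M$ is within negligible uniform distance on $\mathcal S$ of a function $\tilde F$ whose total variation on every segment in $\mathcal S$ is $\lesssim M$.*

*Proof.* (a) There are $O(M)$ polynomially bounded parameters, and $F$ depends on them with a polynomial Lipschitz constant.

(b) The $k$th node is bounded, and is constant in directions orthogonal to $\mathrm{span}(w_{k1},\dots,w_{kr})$. Apply (4) to its product with $\chi$, taking $e$ along the component of $\xi$ orthogonal to that span. The constant term is treated in the same way.

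(c) Replace $\phi$ by 0 below $-CL$, by 1 above $CL$, and by a polynomial of degree $O(L^2)$ in between. The function $\phi$ is analytic and bounded on $|\mathrm{Im}\,t|\le\pi/2$, so degree $k$ gives error $O(Le^{-ck/L})$ on this interval (Trefethen, 2013, Theorem 8.2). The resulting change in $F$ is negligible.

On a line, each inner sum has at most $2r+1$ polynomial pieces of degree $O(L^2)$. Each node then has $O(L^2)$ pieces of degree $O(L^4)$. Thus $\tilde F$ has $O(ML^6)$ monotone pieces. Since $|\tilde F|\le B+1$ on $\mathcal S$, its variation is $O(BML^6)$. ∎

**Proof of Theorem 1(b).** Divide $\mathcal S$ into $n^D$ cubes, with $n\le m/4$. In each cube place either zero or a fixed rescaled smooth bump of height $cn^{-P}$ that is positive on the closed middle half of the cube.

The Varshamov–Gilbert bound gives $\exp(cn^D)$ such members of $\mathcal F$ at mutual $\|\cdot\|_V$-distance at least $c'n^{-P}$. Take $n^D$ to be a large multiple of $ML$. By Lemma 4(a), one of them is at distance at least $c'n^{-P}/3$ from $\mathcal G_r^M$. ∎

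**Proof of Theorem 1(c).** Let $0\le\chi\le1$ be a cutoff of order 1, supported in $\mathcal S$ and equal to 1 on the cube. We have $|\hat f_\square(\xi)|=\prod_j2|\sin(\xi_j/6)|/|\xi_j|$. For large $R$, this is at least $cR^{-D}$ on a fixed fraction of $[R,2R]^D$.

The neighborhoods in Lemma 4(b) occupy volume at most $CMR^rL^{3(D-r)}$ in that box. Take $R=C'L^3M^{1/(D-r)}$ with $C'$ large. Plancherel's theorem gives
$$
\int_{\mathcal S}(F-f_\square)^2\ge\int(\chi F-f_\square)^2\ge cR^{-D}.
$$

A Riemann sum with step $1/m$ differs from the integral by at most the total variation divided by $m$. Apply this one coordinate at a time to $(\tilde F-f_\square)^2$. Lemma 4(c) yields $\|F-f_\square\|_V^2\ge cR^{-D}-L^CM/m$, which proves the claim. ∎

**Proof of Theorem 3.** The preceding argument reaches only $M\approx m^{1/3}$. To reach $m^{1/2}$, we discretize a linear functional of the error that decays away from one corner.

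Put $x=s-(1/3,1/3)$ and $\chi(x)=\chi_1(x_1)\chi_1(x_2)$, where $\chi_1$ has order 1, support in $[-1/4,1/4]$, and $\chi_1(0)=1$. On the support of $\chi$, the function $f_\square$ is the indicator of the positive quadrant.

Let $R=C'ML^3$ and $e_\vartheta=(\cos\vartheta,\sin\vartheta)$. Remove from $[\pi/6,\pi/3]$ every angle for which $Re_\vartheta/2$ is within $L^3$ of one of the subspaces in Lemma 4(b). Each subspace removes measure $O(L^3/R)$. For large $C'$, the remaining set $\Theta$ has measure at least $\pi/12$. Define
$$
\psi(x)=\chi(x)\int_\Theta\hat\rho(Re_\vartheta^\top x)\,d\vartheta
=\chi(x)\int_\Theta\int\rho(t)e^{-iRte_\vartheta^\top x}\,dt\,d\vartheta .
$$

By Lemma 4(b), $\int\psi F$ is negligible. Also $\int_0^\infty\chi_1(u)e^{-i\xi u}du=(i\xi)^{-1}+O(\xi^{-2})$, so
$$
\int\psi f_\square=-\frac1{R^2}\int_\Theta\int\frac{\rho(t)}{t^2\cos\vartheta\sin\vartheta}\,dt\,d\vartheta+O(R^{-3}).
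$$
Hence $G=\tilde F-f_\square$ satisfies $|\int\psi G|\ge cR^{-2}$.

Both $\hat\rho$ and its derivative decay rapidly, and $\int_0^{2\pi}(1+u|\cos\vartheta|)^{-2}d\vartheta\le C/(1+u)$ for $u\ge0$. Therefore, whatever the set $\Theta$,
$$
|\psi(x)|\le\frac C{1+R|x|},\qquad|\nabla\psi(x)|\le\frac{CR}{1+R|x|}.\tag{10}
$$

By (10) and Lemma 4(c), the variation of $\psi G$ on the horizontal line at height $x_2$ is $\lesssim R/(1+R|x_2|)$. Since $R\le m$, both the integral and the grid average of this bound over $x_2$ are $\lesssim1$. The same holds for vertical lines. Discretizing the two coordinates in turn gives
$$
\Big|V^{-1}\sum_v(\psi G)(s_v)-\int\psi G\Big|\le L^C/m .
$$

If $M\le\sqrt m/L^{c_3}$ with $c_3$ large, the right side is at most $cR^{-2}/2$. Moreover, (10) gives $V^{-1}\sum_v|\psi(s_v)|^2\le CL/R^2$. The Cauchy–Schwarz inequality now yields
$$
\|G\|_V^2\ge\frac{c}{LR^2}\gtrsim M^{-2}.
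$$
The difference between $F$ and $\tilde F$ is negligible, so the first assertion follows. The two-regime formula follows by combining it with Theorems 1(a), 1(b) and 2(b). ∎

### S5 Statistical consequences

**Proof of Corollary 4.** Put $\hat\Sigma=N^{-1}\sum_ix_ix_i^\top$ and $u=N^{-1}\sum_ix_i(\alpha_i+\epsilon_i)$. The summands of $u$ are independent and centered, so $\mathrm E\|u\|_V^2\le C/N$. The estimator $\tilde\beta$ minimizes
$$
\langle b-\beta,\hat\Sigma(b-\beta)\rangle_V-2\langle b-\beta,u\rangle_V .
$$
By Chebyshev's inequality, $\hat\Sigma\succeq cI$ outside an event of probability $C/N$. When $\hat\Sigma\succeq cI$, compare $\tilde\beta$ with a best approximant of $\beta$. On the exceptional event, use the output bound. This gives
$$
\mathrm E\|\tilde\beta-\beta\|_V^2\lesssim\sum_j\mathcal E_r(M;\beta_j)+1/N.\tag{11}
$$

Next take a $V^{-2}$-net from Lemma 4(a). Let $Z_i$ be the maximum over the net of $|\langle\epsilon_i,F-\alpha_i\rangle_V|/\|F-\alpha_i\|_V$, with $0/0=0$. The sub-Gaussian maximal inequality gives $\mathrm EZ_i^2\le CML/V$.

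Put $e_i=\epsilon_i+x_i^\top(\beta-\tilde\beta)$ and $Z_i'=Z_i+C\|\tilde\beta-\beta\|_V$. For every $F\in\mathcal G_r^M$,
$$
|\langle e_i,F-\alpha_i\rangle_V|\le Z_i'\|F-\alpha_i\|_V+V^{-2}(Z_i+\|\epsilon_i\|_V),\tag{12}
$$
and, by the definition of $\hat\alpha_i$,
$$
\|\hat\alpha_i-\alpha_i\|_V^2-2\langle e_i,\hat\alpha_i-\alpha_i\rangle_V\le\|F-\alpha_i\|_V^2-2\langle e_i,F-\alpha_i\rangle_V.\tag{13}
$$
Taking $F$ to be a best approximant and using (11) and (12), we obtain
$$
R_\alpha\lesssim\mathcal E_r(M)+M/V+1/N.\tag{14}
$$

Now $\theta_r=2P/D$ exactly when $r\ge r^*$. In that case (3) follows from (11), (14) and Theorem 1(a).

If $r<r^*$, take $N=V$ and $M=\lfloor V^\delta\rfloor$ with $\delta>0$ small, and let $\beta_1=\alpha_i=f_\square$. By Theorem 1(c), every network has squared error $\gtrsim M^{-D/(D-r)}$. This exceeds both right sides of (3) by a power of $V$. ∎

**Proof of Corollary 5.** The upper bounds follow from (14). For $r=2$, use Theorem 1(a) with $M$ of order $V^{1/(P+1)}$. For $r=1$, use Theorem 2(b) with $M$ of order $\max\{V^{1/(P+1)},L^{c_2}V^{1/4}\}$.

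For the lower bound, note that $R_\alpha\ge\mathcal E_1(M)$. If $M\le V^{1/4}/L^{c_3}$, Theorem 3 gives $R_\alpha\gtrsim V^{-\min\{P,2\}/4}$, which is at least the claimed rate.

For larger $M$, take $\beta=0$, $\alpha_i=0$, and independent random signs as errors. By (11), $\mathrm E\|\tilde\beta\|_V^2\lesssim1/V$, and so $\mathrm EZ_i'^2\lesssim M/V$.

Let $I=\lfloor M/L^C\rfloor$. Lemma 2 with $d=0$ gives $F\in\mathcal G_1^M$ that equals $\epsilon_i$ at $I$ fixed voxels and zero at the others, up to negligible error. For this $F$, the right side of (13) has expectation at most
$$
-I/V+L^C\sqrt I/V\le-I/(2V),
$$
because $I$ exceeds a positive power of $V$.

Apply (12) to $\hat\alpha_i$ and use the Cauchy–Schwarz inequality. This gives $(\mathrm EZ_i'^2\cdot\mathrm E\|\hat\alpha_i\|_V^2)^{1/2}\ge I/(8V)$. Hence $R_\alpha\gtrsim M/V\gtrsim V^{-3/4}$.

If $M\le V/L^{c_1}$, Theorem 1(b) also gives $R_\alpha\gtrsim\max\{M/V,M^{-P}\}\ge V^{-P/(P+1)}$. Otherwise $R_\alpha\gtrsim1$. ∎

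## References

Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Annals of Statistics*, 47:2261–2285.

Candès, E. J. (2001). Ridgelets and the representation of mutilated Sobolev functions. *SIAM Journal on Mathematical Analysis*, 33:347–368.

Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. *Conference on Learning Theory*, 907–940.

*Exact neural representation of piecewise polynomials: optimal depth and function spaces* (2026). arXiv:2612.12557.

Geuchen, P., Salanevich, P., Schavemaker, O. and Voigtlaender, F. (2024). On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

Guo, B. and Babuška, I. (1986). The h-p version of the finite element method. *Computational Mechanics*, 1:21–41.

Hansen, K. A. and Podolskii, V. V. (2010). Exact threshold circuits. *IEEE Conference on Computational Complexity*, 270–279.

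Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer.

Imaizumi, M. and Fukumizu, K. (2019). Deep neural networks learn non-smooth functions effectively. *AISTATS*, 869–878.

Lenstra, A. K., Lenstra, H. W. and Lovász, L. (1982). Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534.

Maiorov, V. E. (1999). On best approximation by ridge functions. *Journal of Approximation Theory*, 99:68–94.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8:164–177.

Petersen, P. and Voigtlaender, F. (2018). Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 108:296–330.

Safran, I., Reichman, D. and Valiant, P. (2023). How many neurons does it take to approximate the maximum? arXiv:2307.09212.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

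Zhang, D., Li, L., Sripada, C. and Kang, J. (2020). Image response regression via deep neural networks. arXiv:2006.09911.
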